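\documentclass[prl,showpacs,showkeys]{revtex4}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\stat}[1]{\medskip\noindent{\bf #1}}
\newcommand{\prf}[1]{\smallskip\noindent{\it #1}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Maximal Dynamic Range above Criticality in Sparse Excitable
Networks with Long Refractory Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random networks of excitable elements are believed to have their widest
dynamic range at the critical branching ratio $\sigma=1$, whatever the
refractory period $n$. We prove that this fails for large $n$ in the
original model of Kinouchi and Copelli, with quenched couplings, fixed
mean degree $K$ and no mean-field approximation. We assume $\sigma>1$,
$K\ge3$ and $K>4\sigma^2/3$, and observe the network for a large fixed
number of refractory periods. For stimulus rates $r$ in an explicit
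window of exponentially small values, a sufficiently large network
fires in global bursts of asymptotic period $n+\log_\sigma(1/r)$, so
its response depends logarithmically on the stimulus. For $K=10$,
$1.06\le\sigma\le2.55$ and $n$ a large enough multiple of $\ln N$, a
network of $N$ elements has a dynamic range of at least
$(1-o(1))\,10\log_{10}N$~dB. Among networks started at rest, no choice
of topology or couplings does better to leading order, while the range
of the critical random network stays bounded.
\end{abstract}

\pacs{87.18.Sn, 87.19.La, 02.50.-r, 05.45.Xt}
\keywords{Excitable media, Dynamic range, Refractory period,
Weber-Fechner law, Random graphs, Cellular automata}

\maketitle

One of the oldest quantitative facts about perception is that the senses
compress. Physical intensities spread over many decades are reported on
a narrow scale of sensation, a relation usually summarized by the
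logarithm of Weber and Fechner or the power law of
Stevens~\cite{Stevens}. A single excitable cell saturates within about
two decades. It is therefore natural to ask how many decades a
population of identical cells can gain by being coupled.

Kinouchi and Copelli gave an influential answer~\cite{KC}. In
simulations and in a mean-field theory of a sparse random network, they
found that the dynamic range peaks when one spike produces on average
one further spike. For their parameters the peak is about 26~dB. They
also stated that the shape of this curve is independent of the mean
degree and of the refractory period. The prediction received
experimental support~\cite{Shew} and was extended to general topologies
by spectral methods~\cite{LSR,Zhang}. A steady-state analysis of
refractoriness concluded that it leaves the optimum at criticality and
lowers the attainable range~\cite{LSOR}.

Other routes to sensitivity have been explored. Deterministic chains
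show an approximately logarithmic response for suitable refractory
periods~\cite{CROK}, large ranges were found numerically on
trees~\cite{Gollo}, and a finite readout time can move the optimum away
from criticality~\cite{Azizpour}. It is also known that excitable
networks can oscillate~\cite{KC,Lewis,Rozenblit,Moosavi}. The closest
precursors of our mechanism are the noise-triggered population waves of
Lewis and Rinzel~\cite{Lewis} and the work of Girvan {\it et
al.}~\cite{Girvan}. The latter described relaxation oscillations, and
extinction in their deep troughs, for an undriven and fully mixed
epidemic map. The rigorous results on sparse graphs that we know of
concern undriven systems, such as deterministic
automata~\cite{Gravner} or the survival of an infection~\cite{Lam}.

Here we ask how far the dynamic range can be raised without leaving the
random networks of Ref.~\cite{KC}. We show that a long refractory period
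raises it, above criticality, to the largest value that $N$ elements
allow, to leading order in $\log N$. The proof gives the limiting
response on a window of stimuli at fixed mean degree, including the
value $K=10$ of the original simulations. The difficulty is that the
response is set by activity of exponentially small density. The errors
of a mean-field closure do not vanish at fixed $K$, so rare chains of
excitation have to be controlled on the graph itself.

In the model, each of $N$ elements has $n$ states: rest ($0$),
excitation ($1$) and the refractory states $2,\ldots,n-1$. A nonzero
state advances by one, modulo $n$, at each time step. Two spikes of one
element are thus at least $n$ steps apart, and we call $n$ the
refractory period. A resting element $i$ fires at the next step if it
receives a stimulus, which has probability $\lambda=1-e^{-r}$, or a
transmission from a currently firing neighbour $j$, which has
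probability $p_{ij}$. All these trials are independent. Each pair of
elements is linked independently with probability $K/N$ (the usual
variant of placing exactly $NK/2$ links). The weights $p_{ij}=p_{ji}$ of
the links are independent, uniform on $[0,2\sigma/K]$ and fixed in time,
and $\sigma$ is the branching ratio.

We consider two initial conditions. The network starts either {\em at
rest}, or {\em ignited}, with each element firing at time $0$
independently with probability $1/n$ and resting otherwise. The second
start gives spontaneous activity a chance to appear. Let $\rho_t$ be the
fraction of elements firing at time $t$. The response is
\begin{equation}
F(r)=\E\,\frac1T\sum_{t=1}^{T}\rho_t ,\qquad T=Mn,
\end{equation}
where $M$ is a fixed integer and the mean is over networks and noise. It
is continuous in $r$, with baseline $F_0=F(0)$ and saturation value
$F_{max}=1/n$. Let $r_x$ be the least $r$ at which $F$ reaches
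$F_x=F_0+x(F_{max}-F_0)$. The dynamic range is
$\Delta=10\log_{10}(r_{0.9}/r_{0.1})$. All limits are taken as
$n\to\infty$ with $N=N(n)\to\infty$ and with $\sigma$, $K$, $M$ fixed.
``With high probability'' (w.h.p.) means with probability tending to
one.

Our assumptions on a supercritical network are
\begin{equation}
\label{hyp}
\sigma>1,\qquad K\ge3,\qquad K>4\sigma^2/3 .
\end{equation}
For $K=10$ they allow $1<\sigma\le2.73$. Let $z\in(0,1)$ solve
$1-z=e^{-\sigma z}$, and define
\begin{equation}
\chi=\sqrt{K\,\E p^2}=\frac{2\sigma}{\sqrt{3K}},\qquad
\mu=\max\{\sigma(1-z),\chi\},\qquad a_*=-\ln\mu,\qquad
\varphi(a)=\frac{z}{1+a/\ln\sigma}.
\end{equation}
Since $\sigma(1-z)<1$, the conditions~(\ref{hyp}) give
$p_{ij}\le\chi\le\mu<1$. The first result describes the activity under
a weak stimulus.

\stat{Theorem 1.} {\it Assume~(\ref{hyp}). Let $r=e^{-an}$ with
$0<a\le a_*$ and $\liminf n^{-1}\ln N>a$. Put $\alpha=a/\ln\sigma$ and
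$s_k=s_0+k(1+\alpha)$, where $s_0=\alpha$ for a start at rest and
$s_0=0$ for an ignited start. For every fixed $s>0$ different from all
$s_k$,
\begin{equation}
\label{stairs}
\sum_{1\le t\le sn}\rho_t\longrightarrow z\,\#\{k\ge0:\ s_k<s\}
\end{equation}
in probability. Consequently $|nF(r)-\varphi(a)|\le1/M+o(1)$.}

\medskip
The network therefore fires in short bursts, each involving a fraction
$z$ of the elements, and
\begin{equation}
\label{law}
F(r)\simeq\frac{z}{n+\log_\sigma(1/r)} .
\end{equation}
The interval between bursts obeys a Weber-Fechner law. For $K=10$ and
$\sigma=2$ we have $a_*\approx0.314$, and $F/F_{max}$ climbs from about
$0.55$ to about $0.80$ over a window of about $1.36\,n$~dB. There is no
upper limit on $N$ here. By contrast, the stationary mean-field equation
of Ref.~\cite{KC} predicts the constant value $1-1/\sigma=0.5$ on this
entire window. For the dynamic range we obtain the following.

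\stat{Theorem 2.} {\it Assume~(\ref{hyp}) and $0.1<z<0.9$ (the latter
holds for $1.06\le\sigma\le2.55$). Let $n^{-1}\ln N\to\nu$, where
$0<\nu<\min\{a_*,(10z-1)\ln\sigma\}$. If $M$ is large enough, depending
on $\sigma$ and $\nu$, then for either start}
\begin{equation}
\Delta\ge(1-o(1))\,10\log_{10}N .
\end{equation}

The next two bounds are elementary. They show that this value cannot be
improved to leading order, and that the critical network is far from
it.

\stat{Theorem 3.} {\it Let the network start at rest.
(a) For any topology and any couplings, $\Delta\le10\log_{10}(90MN)$.
(b) For the random network with $K\ge3$ and $\sigma\le1$,
$\limsup\Delta$ is at most an absolute constant.}

\medskip
The picture behind equation~(\ref{law}) is simple. After a burst, the
elements that escaped it cannot sustain activity, which decays until
only the stimulus maintains it. When the other elements recover, this
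residue is multiplied by $\sigma$ at each step, and it needs
$\log_\sigma(1/r)$ steps to produce the next burst. What has to be
excluded is a leak. A few elements are out of phase with the rest, their
positions are correlated with the quenched weights, and they might carry
activity through the refractory interval. Lemma~3 below shows that no
sufficiently small set can do this, wherever it is placed.

We now give the proofs, assuming~(\ref{hyp}) and
$\liminf n^{-1}\ln N>0$ until Theorem~1 is established. We use the
standard coupling of a random graph with a branching process (see,
e.g., Ref.~\cite{BLM}). If $R=o(\ln N)$, the weighted balls of radius
$R$ around one or two given elements agree with those of independent
Poisson($K$) Galton-Watson trees, except with probability $N^{-1/2}$.
The sum in~(\ref{stairs}) is bounded, and its first two moments depend
only on balls of radius $O(n)$. These moments are thus the same, up to
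$o(1)$, for all $N\ge\lfloor e^{n^2}\rfloor$, and we may assume
$N\le e^{n^2}$.

Put $\ell=\lceil\ln^2n\rceil$. A set is {\em negligible} if it has at
most $Ne^{-c\sqrt n}$ elements for some constant $c>0$. By Markov's
inequality, a random set whose expected size satisfies such a bound is
negligible w.h.p. A {\em path} is a self-avoiding walk. The weight
$p(\gamma)$ of a walk $\gamma$ is the product of the weights of its
steps.

\stat{Lemma 1.} {\it W.h.p.\ the network has the following properties.

(a) Every set $U$ with $|U|\le Ne^{-n^{1/3}}$ spans at most
$(1+1/q)|U|$ links, where $q=5\ell$.

(b) For every element $v$, every $k\le\ell$ and $b=0,1,2$, the sum of
$p(\gamma)^b$ over the $k$-step paths from $v$ is at most $n^5c_b^k$,
where $(c_0,c_1,c_2)=(K,\sigma,\chi^2)$.}

\prf{Proof.} (a) The expected number of sets of size $u$ spanning at
least $j=\lfloor(1+1/q)u\rfloor+1$ links is at most
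\[
(eN/u)^u(eKu/N)^j=(e^2K)^u(eKu/N)^{j-u}.
\]
We have $j-u\ge\frac12+\frac{u}{2q}$, and $(eKu/N)^{1/(2q)}\to0$
uniformly in the allowed range of $u$. The sum over $u$ therefore tends
to zero.

(b) The breadth-first tree of $v$ embeds in a weighted Galton-Watson
tree with Binomial$(N,K/N)$ offspring. On that tree let
$W_k=c_b^{-k}\sum p(\gamma)^b$, summed over the descending $k$-step
paths from the root, and let $\psi_k=\E e^{W_k/n}-1$. By convexity,
\begin{equation}
\label{convex}
\E e^{yW_k/n}-1\le y\,\psi_k\qquad(0\le y\le1).
\end{equation}
Since $p^b\le c_b=K\E p^b$, conditioning on the first generation gives
$\psi_{k+1}\le e^{\psi_k}-1$. As $\psi_0\le2/n$, it follows that
$\psi_k\le3/n$ for all $k\le\ell$. Hence $W_k>n^4$ has probability at
most $2e^{-n^3}$. By a union bound, w.h.p.\ $W_k\le n^4$ for every $v$,
every $k\le\ell$, and every subtree rooted at depth at most $\ell$.

By (a), the ball of radius $\ell$ around $v$ has at most one link
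outside the breadth-first tree. Indeed two such links, together with the
tree paths to their ends, would give at most $4\ell+1$ elements spanning
more links than elements. A path from $v$ that uses the extra link
descends to one of its ends, crosses it, climbs for at most $\ell$
steps, and then descends. There are at most $2(\ell+1)$ choices before
the last descent, and each step has $p^b\le c_b$. The total is at most
$(2\ell+3)n^4c_b^k\le n^5c_b^k$. \eop

The case $b=0$ shows that the $\ell$-neighbourhood of a negligible set
is negligible. Call a walk {\em admissible} if any $\ell+1$ consecutive
elements on it are distinct. Chains of successive excitations are
admissible, because $\ell<n$. Cutting a walk into blocks of $\ell$ steps
and using $b=1$, we find for $m=O(n)$ and every $v$ that
\begin{equation}
\label{free}
\sum_{\gamma\ {\rm admissible},\ m\ {\rm steps\ from}\ v}p(\gamma)
\le\sigma^me^{o(n)} .
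\end{equation}

A single burst will be described by percolation, as is usual for
epidemics. A {\em coin field} declares each direction of each link $ij$
open, independently, with probability $p_{ij}$. The {\em in-cluster} of
$v$ consists of $v$ and the elements from which an open directed path
leads to $v$. We call $v$ a {\em hole} if its in-cluster has fewer than
$\sqrt n$ elements, and write $H$ for the set of holes. Let $z_d$ be the
probability that a Poisson($\sigma$) branching process has more than $d$
individuals in total, so that $z_d\downarrow z$ as $d\to\infty$.

\stat{Lemma 2.} {\it Draw the network and a coin field. Independently,
let $S$ contain each element independently with probability
$\lambda'=e^{-\beta n+o(n)}$, where $0\le\beta<\liminf n^{-1}\ln N$. Fix
$\varepsilon>0$ and $d$.

(a) In probability, $|H|/N\to1-z$, and the fraction of elements whose
in-cluster has more than $d$ elements tends to $z_d$.

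(b) W.h.p., every element outside $H$ and a negligible set is reached
from $S$ by an open path of at most $(\beta/\ln\sigma+\varepsilon)n$
steps.

(c) W.h.p., for every $v$ outside a negligible set, the $\ell$-step
paths from $v$ that lie in $H$ have total weight at most $n^2\mu^\ell$.}

\prf{Proof.} Part (a) follows from the tree coupling for one and two
elements, since an in-cluster on the tree is a Poisson($\sigma$)
branching process.

(b) We explore the in-cluster of $v$ breadth first, as in
Ref.~\cite{Karp}. Each pair is examined at most once, and gives an open
link in the required direction with probability $\sigma/N$. Let
$L=\lceil n/\lambda'\rceil=o(N)$ and $1<\sigma'<\sigma$. Until $L$
elements have been found, the number found from each processed element
dominates an independent Binomial$(N-L,\sigma/N)$ variable. By the
Chernoff bound, except with probability $e^{-c\sqrt n}$, at least
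$\min(\sigma'k,L)$ elements have been found whenever $k\ge\sqrt n$ have
been processed.

Let $B_j$ be the set of elements within open distance $j$ of $v$ in this
exploration. If $v\notin H$, then $|B_j|\ge\sqrt n$ for
$j=\lceil\sqrt n\rceil$, and from then on
$|B_{j+1}|\ge\min(\sigma'|B_j|,L)$. So $|B_j|\ge L$ for some
$j\le\beta n/\ln\sigma'+o(n)$. This set misses $S$ with probability at
most $e^{-n}$. Now take $\sigma'$ close to $\sigma$.

(c) We use the tree coupling with radius $\ell+\lceil\sqrt n\rceil$. Call
a child {\em live} if its link towards its parent is open and its
in-cluster within its own subtree is infinite. The number of live
children is Poisson($\sigma z$), so there is none with probability
$1-z$. Let $W_k=\mu^{-k}\sum p(\gamma)$, summed over the descending
$k$-step paths from the root on which no element before the last has a
live child off the path. Every $\ell$-step path of holes from the root
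is counted in $W_\ell$.

For a child $u$ of the root, with link weight $p_u$, let $I_u$ indicate
that no other child is live. Let $\xi_u=\exp(p_uW_k^{(u)}/\mu n)-1$,
where $W_k^{(u)}$ is computed in the subtree of $u$. Then
$e^{W_{k+1}/n}=\prod_u(1+I_u\xi_u)$. Expand the product and keep the
indicators only in the linear terms. The children, with their marks and
subtrees, form a Poisson process. Hence $\psi_k=\E e^{W_k/n}-1$
satisfies
\[
\psi_{k+1}\le(1-z)x+(e^x-1-x),\qquad x=K\,\E\xi\le(\sigma/\mu)\psi_k ,
\]
where we used~(\ref{convex}) and $p\le\mu$. Since $\sigma(1-z)\le\mu$,
we get $\psi_{k+1}\le\psi_k+O(\psi_k^2)$, and so $\psi_\ell\le3/n$. Thus
$v$ is exceptional with probability at most $2e^{-n}+N^{-1/2}$. \eop

We come to the main estimate. Let $\Lambda=2+a_*/\ln\sigma$. Call a set
$Z$ {\em damping} if, for every $m\le\Lambda n$ and every prescribed
stretch of $j$ consecutive steps, the admissible $m$-step walks that
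stay in $Z$ during that stretch satisfy
\begin{equation}
\label{damp}
\sum_\gamma p(\gamma)\le N\mu^j\sigma^{m-j}e^{O(n/\ln n)} .
\end{equation}
The sum runs over all starting points, and the implied constant depends
only on $\sigma$ and $K$. Subsets of damping sets are damping.

\stat{Lemma 3.} {\it Suppose that the conclusions of Lemmas 1 and 2(c)
hold. Then $H\cup X$ is damping for every negligible set $X$.}

\medskip
The statement is deterministic, so $X$ may depend on the weights, the
coins and the whole history. Bounding confined walks by products of
matrix norms is a method from the theory of expanders~\cite{AFWZ}, and
the splitting of a path into two directed halves is modelled on
Haagerup's inequality~\cite{Haagerup}. The number $\chi$ also governs
the bulk of weighted non-backtracking spectra~\cite{BLM,Stephan}. The
proof needs none of these results.

\prf{Proof.} Add to $X$ the exceptional set of Lemma~2(c). To a family
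of paths associate the matrix whose $(u,v)$ entry is the total weight of
its paths from $u$ to $v$. We use the Euclidean operator norm. For
nonnegative matrices it is monotone in the entries, and for symmetric
ones it is at most the largest row sum.

The family of all $k$-step paths, $k\le\ell$, has norm at most
$n^5\sigma^k$ by Lemma~1(b). The $\ell$-step paths in $H\setminus X$
have norm at most $n^2\mu^\ell$ by Lemma~2(c). Every other $\ell$-step
path in $H\cup X$ meets $X$. It therefore lies in the
$\ell$-neighbourhood $U$ of $X$, which is negligible. We claim that the
matrix $A_U$ of all $\ell$-step paths in $U$ obeys
\begin{equation}
\label{small}
\|A_U\|\le(q+1)(\ell+1)\,n^5\chi^\ell .
\end{equation}

By Lemma~1(a), any $h$ links inside $U$ touch at least $hq/(q+1)$
elements. By Hall's theorem we can assign $q$ copies of each link to its
ends so that no element receives more than $q+1$ copies. This defines a
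bipartite multigraph between links and elements with degrees at most
$q+1$. By K\H{o}nig's edge-colouring theorem it splits into $q+1$
matchings. Each link is absent from exactly one of them. Since
$\ell<q+1$, every $\ell$-step path in $U$ has all its links in some
matching.

Fix a matching, and direct each of its links away from the element to
which it is assigned. Every element then has at most one outgoing link.
On a path made of these links, the first $k$ links must point forwards
and the remaining $\ell-k$ backwards, for some $k$. Set
$R_k(u,w)=p(\gamma)$ if following the arrows from $u$ for $k$ steps
gives a path $\gamma$ ending at $w$, and $R_k(u,w)=0$ otherwise. The
matrix of the paths in this matching is entrywise at most
$\sum_{k=0}^{\ell}R_kR_{\ell-k}^{\sf T}$. Each row of $R_k$ has at most
one nonzero entry, so its columns are orthogonal. Lemma~1(b) with $b=2$
gives
\[
\|R_k\|^2=\max_w\sum_uR_k(u,w)^2\le n^5\chi^{2k}.
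\]
Summing over $k$ and over the matchings proves~(\ref{small}).

The $\ell$-step paths in $H\cup X$ therefore have norm at most
$n^6\mu^\ell$. Cut the prescribed stretch, and the parts before and
after it, into blocks of $\ell$ steps. This leaves at most three shorter
blocks, which we treat as unconfined. The total weight is at most $N$
times the product of the norms of the blocks. There are $O(n/\ell)$
blocks, so the powers of $n$ contribute $e^{O(n/\ln n)}$. \eop

\prf{Proof of Theorem 1.} We regard the network as resting at negative
times, and ignition as a stimulus of probability $1/n$ at the step from
$-1$ to $0$. Say that an interval $I$ is {\em quiet} if, for some $c>0$,
w.h.p.\ at most $Ne^{-cn}$ spikes occur at times in $nI$. Say that there
is a {\em burst at $s$} if, for every sufficiently small
$\varepsilon>0$, the set $Z$ of elements that do not fire during
$n[s-\varepsilon,s+\varepsilon]$ is damping w.h.p., and $|Z|/N\to1-z$ in
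probability. We show by induction that there is a burst at each $s_k$
and that every closed interval between these times is quiet.

{\it Silence after a burst.} Suppose that there is a burst at $s$. Fix a
small $\varepsilon>0$ and take $\delta>0$ much smaller. Let $Z$ be the
set of elements that do not fire during $n[s-\delta,s+\delta]$.
Condition on the network and on the history up to
$t_0=\lfloor(s+\delta)n\rfloor$, and suppose that $Z$ is damping. Only
elements of $Z$ can fire after $t_0$ and before $(s+1-\delta)n$.

A later spike, at time $t=(s+u)n$, ends a chain of successful
transmissions that starts either at time $t_0$ or at a later stimulus.
The trials after $t_0$ are independent of the conditioning. The
transmissions along a given timed walk $\gamma$ all succeed with
probability $p(\gamma)$, and an initial stimulus costs a further factor
of at most $r$. Apply~(\ref{damp}) to each starting time. For
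$\varepsilon\le u\le1+\alpha-\varepsilon$, the conditional mean of
$\rho_t$ is at most
\begin{equation}
\label{silence}
\Big(e^{-a_*\min(u,1)n}+r\Big)\,\sigma^{\max(u-1,0)\,n}\,
e^{O(\delta n)+o(n)} .
\end{equation}
Leaving aside the last factor, this is at most
$2e^{-\min(a_*\varepsilon,a)n}$ for $u\le1$. For $u\ge1$ it is at most
$2\sigma^{-\varepsilon n}$, because $a\le a_*$. Taking $\delta$ small
and using Markov's inequality, we see that
$[s+\varepsilon,s+1+\alpha-\varepsilon]$ is quiet. For a start at rest,
the bound~(\ref{free}) gives in the same way a mean density of at most
$r\sigma^te^{o(n)}$, so $[0,\alpha-\varepsilon]$ is quiet.

{\it The next burst.} Let $s'=s+1+\alpha$ and
$0<\varepsilon<\min(\alpha,1)/6$. Put
\[
t_1=\lceil(s+1+\varepsilon)n\rceil,\qquad
J=n[s'-3\varepsilon,s'+3\varepsilon].
\]
Let $Y_0$ be the set of elements not at rest at time $t_1$. Let $Y$
consist of $Y_0$ and the elements that fire after $t_1$ but before $J$.
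Since $[s+\varepsilon,s'-\varepsilon]$ is quiet, w.h.p.\
$|Y|\le Ne^{-cn}$ for some $c>0$.

Draw a fresh coin field, and use it for the transmissions made by the
first spike of each element after $t_1$. All other spikes use
independent trials. This does not change the law of the process, since
each coin is used at most once and has no influence before it is used.
Let $S$ be the set of elements that receive a stimulus at the step from
$t_1$ to $t_1+1$, whatever their state. Choose
$0<\varepsilon_1<\varepsilon$ with $\varepsilon_1\ln\sigma<c/2$, and let
$m=\lfloor(\alpha+\varepsilon_1)n\rfloor$.

By Lemma~2(b), every element outside $H$ and a negligible set ends an
open path from $S$ of at most $m$ steps. Given the network, both $S$ and
the coins are independent of $Y_0$. Split a path at an element of $Y_0$
and apply~(\ref{free}) to both parts. The conditional expected number of
open paths from $S$ that have at most $m$ steps and meet $Y_0$ is then
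at most
\[
r\,|Y_0|\,(m+1)^2\sigma^me^{o(n)}\le Ne^{-cn/2+o(n)} .
\]
So, after discarding another negligible set, every element outside $H$
ends such a path $v_0,v_1,\ldots$ that avoids $Y_0$.

On this path, $v_0$ fires at time $t_1+1$. When $v_i$ fires for the
first time after $t_1$, either $v_{i+1}$ has already fired after $t_1$,
or it is at rest and fires at the next step. Hence each $v_i$ fires in
$(t_1,t_1+1+i]$, which ends before $J$ does. Unless $v_i\in Y$, this
spike lies in $J$. The set $Z$ of elements that do not fire during $J$
is therefore contained in $H\cup X$ for a negligible $X$. By Lemmas 3
and 2(a), w.h.p.\ $Z$ is damping and $|Z|\le(1-z+o(1))N$.

For the opposite inequality, suppose that $v$ fires during $J$ and that
its in-cluster has at most $d$ elements. Trace the causes of this spike
backwards for as long as they are first spikes after $t_1$. We remain in
the in-cluster, and we stop at a stimulus, at a transmission made at
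time $t_1$, or at one made by a repeated spike. In the last two cases
the sender belongs to $Y$, because $J$ is shorter than $n$. So either
the in-cluster of $v$ receives a stimulus between $t_1$ and the end of
$J$, which has probability $o(1)$, or $v$ lies within distance $d$ of
the negligible set $Y$. By Lemma~2(a), w.h.p.\
$|Z|\ge(1-z_d-o(1))N$. Letting $d\to\infty$ shows that there is a burst
at $s'$.

{\it The first burst.} The same argument starts the induction. From
rest, take $s'=\alpha$ and $t_1=0$, so that $Y_0$ is empty. For an
ignited start, take $s'=0$, $t_1=-1$ and
$m=\lfloor\varepsilon n\rfloor$ with $\varepsilon<1/6$, and use Lemma~2
with $\lambda'=1/n$ and $\beta=0$. In this case $Y$ is empty.

An element fires at most once in the window of each burst,
so~(\ref{stairs}) follows. The number of $s_k$ below $M$, with or
without equality, differs from $M/(1+\alpha)$ by at most one. Since the
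sum in~(\ref{stairs}) is bounded, taking expectations gives the
statement about $F$. \eop

The remaining proofs use one more bound. It holds for either start and
also for $\sigma\le1$, where $z=0$. For fixed $d$, uniformly in $r$,
\begin{equation}
\label{ceiling}
nF(r)\le(1+1/M)(z_d+dnr)+o(1).
\end{equation}
To see this, take any $n$ consecutive times and govern all their spikes
by one coin field. Consider an element that fires at one of the last
$n-d$ of these times. Tracing back $d$ steps, we find that its
in-cluster either has more than $d$ elements or has received a stimulus
within the window. By the tree coupling, this has probability at most
$z_d+d(nr+1/n)+o(1)$. For large $n$, the times $1,\ldots,T$ are covered
by $M+1$ intervals of length $n-d$, which gives~(\ref{ceiling}).

\prf{Proof of Theorem 2.} We first bound $F_0$, which is zero for a
start at rest. For an ignited start, the proofs of the first burst and
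of~(\ref{silence}) apply also with $r=0$. At $u=1$ they bound the
conditional expected number of firing elements by
$Ne^{-a_*n+O(\delta n)+o(n)}$. This tends to zero for small $\delta$,
since $\nu<a_*$. So w.h.p.\ the activity has stopped by time $n$, and
$nF_0\le1/M+o(1)$.

The assumptions give $\varphi(\nu)>0.1$. Choose $M$ such that
$\varphi(\nu)>0.1+2/M$ and $(1+1/M)z<0.9$. For every $0<a<\nu$,
Theorem~1 shows that $F(e^{-an})>F_{0.1}$ for large $n$. Hence
$r_{0.1}\le N^{-1+o(1)}$. On the other hand $nF_{0.9}\ge0.9$,
so~(\ref{ceiling}) with $d$ large gives $r_{0.9}\ge c/n=N^{-o(1)}$ for
some $c>0$. \eop

\prf{Proof of Theorem 3.} Here $F_0=0$. A resting element fires with
probability at least $\lambda$, and each spike removes it from rest for
$n-1$ steps. Thus $F\ge\lambda(1-(n-1)F)$ on any network. This gives
$F\ge1/(n+1/r)$, and so $r_{0.9}\le9/n$. No element fires before the
first stimulus, and none fires more than $M$ times. Hence $nF\le rNT$
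and $r_{0.1}\ge0.1/(NT)$, which proves (a).

For (b), fix $d$ such that $z_d\le0.01$ at $\sigma=1$, and hence for all
$\sigma\le1$. By~(\ref{ceiling}), $r_{0.1}\ge0.01/(dn)$ for large $n$.
Therefore $\Delta\le10\log_{10}(900d)$. \eop

The effect needs no fine tuning, since it occurs on an open interval of
branching ratios, and the law~(\ref{law}) does not contain $K$. The mean
degree enters only through the window $a\le a_*$. When
$\chi\le\sigma(1-z)$, which for $K=10$ holds up to $\sigma\approx1.58$,
this window extends down to the response $nF=(\ln\sigma)/\sigma$. We
expect this to be the limiting spontaneous activity of very large
networks in that case, but we have not proved it.

The results have other limits. They are asymptotic in $n$ and concern a
fixed number of cycles from the two stated initial conditions, not a
stationary distribution. They do not conflict with the simulations of
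Ref.~\cite{KC} at $n=5$, only with the extension of their conclusion to
all refractory periods. In the regime of Theorem~2 a supercritical
network falls silent after one burst unless it is stimulated, and
Theorem~1 describes its response between $\varphi(\nu)F_{max}$ and
$zF_{max}$. We have not shown that $F$ is monotone, nor that the
condition $\chi<1$ is necessary.

We turn briefly to the possible relevance for sensory tissue. The usual
argument against supercritical coding is that spontaneous activity masks
weak inputs. With a long refractory period, each burst suppresses that
activity before the next measurement begins. The period required grows
only logarithmically with the size of the network. For $K=10$ and
$\sigma=2$, Theorem~2 applies to $n\approx3.2\ln N$, which is about
$37$ steps at $N=10^5$, although we have no error estimate at that size.
Equation~(\ref{law}) also suggests a test. In a population that works in
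this way, the size of a burst should be nearly independent of a weak
stimulus, while each tenfold increase of intensity should shorten the
interval between bursts by the same amount, $\ln10/\ln\sigma$
transmission times.

In summary, criticality does not always optimize the dynamic range of
the random excitable network. Under the conditions of Theorem~2, the
same sparse network above criticality converts the logarithm of the
stimulus into the timing of global bursts. In this way it attains, to
leading order, the largest dynamic range available to any network of $N$
such elements started at rest.

\begin{thebibliography}{99}

\bibitem{Stevens} S. S. Stevens, {\it Psychophysics} (Wiley, New York,
1975).

\bibitem{KC} O. Kinouchi and M. Copelli, Nature Phys. {\bf 2}, 348
(2006); arXiv:q-bio/0601037.

\bibitem{Shew} W. L. Shew, H. Yang, T. Petermann, R. Roy and D. Plenz,
J. Neurosci. {\bf 29}, 15595 (2009).

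\bibitem{LSR} D. B. Larremore, W. L. Shew and J. G. Restrepo, Phys. Rev.
Lett. {\bf 106}, 058101 (2011).

\bibitem{Zhang} R. Zhang and S. Pei, Chaos {\bf 28}, 013103 (2018);
arXiv:1710.01016.

\bibitem{LSOR} D. B. Larremore, W. L. Shew, E. Ott and J. G. Restrepo,
Chaos {\bf 21}, 025117 (2011); arXiv:1102.2934.

\bibitem{CROK} M. Copelli, A. C. Roque, R. F. Oliveira and O. Kinouchi,
Phys. Rev. E {\bf 65}, 060901 (2002).

\bibitem{Gollo} L. L. Gollo, O. Kinouchi and M. Copelli, PLoS Comput.
Biol. {\bf 5}, e1000402 (2009).

\bibitem{Azizpour} S. Azizpour, V. Priesemann, J. Zierenberg and
A. Levina, arXiv:2602.09491.

\bibitem{Lewis} T. J. Lewis and J. Rinzel, Network: Comput. Neural Syst.
{\bf 11}, 299 (2000).

\bibitem{Rozenblit} F. Rozenblit and M. Copelli, J. Stat. Mech. P01012
(2011); arXiv:1101.6054.

\bibitem{Moosavi} S. A. Moosavi, A. Montakhab and A. Valizadeh, Sci.
Rep. {\bf 7}, 7107 (2017); arXiv:1706.09746.

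\bibitem{Girvan} M. Girvan, D. S. Callaway, M. E. J. Newman and
S. H. Strogatz, Phys. Rev. E {\bf 65}, 031915 (2002).

\bibitem{Gravner} J. Gravner, H. Lyu and D. Sivakoff, Ann. Appl. Probab.
{\bf 28}, 3324 (2018); arXiv:1610.07320.

\bibitem{Lam} P. Lam and O. Nguyen, arXiv:2604.28150.

\bibitem{BLM} C. Bordenave, M. Lelarge and L. Massouli\'e, Ann. Probab.
{\bf 46}, 1 (2018).

\bibitem{Karp} R. M. Karp, Random Struct. Algorithms {\bf 1}, 73 (1990).

\bibitem{AFWZ} N. Alon, U. Feige, A. Wigderson and D. Zuckerman, Comput.
Complexity {\bf 5}, 60 (1995).

\bibitem{Haagerup} U. Haagerup, Invent. Math. {\bf 50}, 279 (1979).

\bibitem{Stephan} L. Stephan and L. Massouli\'e, Math. Stat. Learn.
{\bf 5}, 201 (2022).

\end{thebibliography}

\end{document}
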